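# Fixed-Size Sparse, Dense, and Multi-Vector Retrievers Rank Near-Ties of Softmax Attention at Chance

Claude

*Autonomous unpublished manuscript*

## Abstract

First-stage retrievers store a short encoding of each document and score it with sums, products, and maxima. We ask whether any such system can reproduce the rankings of softmax attention when its encoders are unrestricted. For scores $\langle q_1,d\rangle+\psi(\langle q_2,d\rangle)$ with $\psi$ real analytic, in fixed dimension and with the argument of $\psi$ in a compact interval, we prove a dichotomy. If $\psi$ is algebraic, a retriever of fixed size is exact. Otherwise, on explicit collections of three-dimensional vectors, the ranking that any fixed-size retriever gives to a fixed number of candidates becomes independent of the true ranking as the score gap $\delta$ tends to zero. The second case includes the Poly-encoder with two query vectors. It applies to sparse, dense, multi-vector, and hybrid retrievers, even with unlimited precision and encoders tailored to the collection. The lower bound gives no rate of growth, and dimension $O(\log 1/\delta)$ suffices on our collections.

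## 1 Introduction

Large-scale text retrieval divides its work between two kinds of model. A fast retriever selects candidates using sparse or dense inner products, and an attentional model reorders them. A retriever that could reproduce the attentional ranking would make the second stage unnecessary.

Luan et al. (2021) study this kind of imitation under the name **fidelity**. They relate the dimension of a dual encoder to the margin between competing documents, and they propose multi-vector encodings and sparse-dense hybrids as stronger alternatives. They set aside the Poly-encoder (Humeau et al., 2020) on the grounds that its softmax cannot be rewritten as a maximum of inner products. They also caution that a nonlinear encoder might preserve rankings without preserving scores.

The caution applies to the softmax as well. The score $\exp\langle q,d\rangle$ is transcendental, yet a dual encoder ranks by it perfectly. Less obvious changes of representation have overturned conjectured lower bounds (Göös et al., 2025). To show that attention is out of reach, one must exclude every encoder, including discontinuous ones that are chosen after seeing the collection and that hide information at many numerical scales.

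We prove such a result for retrievers of any fixed size. The target is a single softmax over two query vectors in $\mathbb R^3$. The retriever may apply any piecewise-algebraic rule of bounded size to its stored encodings. As the gaps among $n$ candidates shrink, its chance of placing the best one in the top $\ell$ falls to $\ell/n$. Among scores with one analytic nonlinearity and a linear term, this happens exactly when the nonlinearity is not algebraic (§2).

The proof rests on a regularity theorem for arbitrary encoders along a curved decision boundary (§3). An encoder with any advantage on near-ties must contain a smooth component that tracks the boundary exactly. The Taylor series of that component then forces the boundary to be algebraic.

## 2 Analyzing fidelity to attention

Let $\psi$ be real analytic on an open interval $I$. A document is a vector $d$, a query is a pair of vectors $q=(q_1,q_2)$, and the target score is

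$$S_\psi(q,d)=\langle q_1,d\rangle+\psi(\langle q_2,d\rangle).$$

We call $\psi$ **algebraic** if $P(w,\psi(w))\equiv0$ for some nonzero real polynomial $P$.

### 2.1 Algebraic retrievers

**Definition 2.1.** An **algebraic retriever of size $k$** has an arbitrary encoder $f$ from documents to $\mathbb R^k$. For each query it has $k$ real polynomials of degree at most $k$. From their signs at $(f(d),f(d'))$, it places $d$ above, below, or level with $d'$. The polynomials and the decision rule may depend arbitrarily on the query.

The following models are algebraic retrievers, with size bounded in terms of their own size parameters:

- dual encoders, max-pooled multi-vector encoders (Luan et al., 2021), and sum-of-max models (Khattab and Zaharia, 2020);
- sparse models with boundedly many nonzero weights per text, over a vocabulary of any size (store the term identifiers and weights, and test identifiers for equality);
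- ReLU networks applied to the two encodings;
- linear hybrids of any of these.

### 2.2 Near-ties

Suppose $\psi$ is not constant. Fix a compact interval $I_0\subset I$ on which $\psi'\ne0$. Fix a compact box $Y\subset\mathbb R^4$, with nonempty interior, of parameters $y=(a,b,\omega,\tau)$ such that $a\in[1,2]$, $\omega>0$, and $\tau+\omega u\in I_0$ for all $u\in[0,1]$. Put

$$t_u(y)=b+a\,\psi(\tau+\omega u).$$

Let $X=[0,1]\times J$, where the compact interval $J$ contains every number within distance one of some $t_u(y)$.

We identify $x=(u,v)\in X$ with the document $(1,u,v)$. We identify $y$ with the query $q_1=(b/a,0,-1/a)$, $q_2=(\tau,\omega,0)$. The score is then $(t_u(y)-v)/a$.

**Definition 2.2.** Cut $X$ and $Y$ into boxes with sides of order $\delta^2$. Their centers form a collection of $O(\delta^{-4})$ documents and $O(\delta^{-8})$ queries. For a permutation $\sigma$ of $\{1,\dots,n\}$, the **near-tie test** draws $y,u_1,\dots,u_n$ independently and uniformly, forms the candidates

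$$x_i=(u_i,\ t_{u_i}(y)+\sigma(i)\delta),$$

and rounds the query and candidates to box centers.

For small $\delta$, candidate $i$ has true rank $\sigma(i)$, and all score gaps are at least $\delta/4$. The retriever's **table** is the list of its pairwise comparisons among the candidates.

**Theorem 1.** *Let $\psi$ be real analytic.*

*(a) If $\psi$ is algebraic, then for each dimension and each compact subinterval of $I$, one algebraic retriever of finite size reproduces every comparison made by $S_\psi$ with arguments of $\psi$ in that subinterval.*

*(b) If $\psi$ is not algebraic, then for all $k,n$ there is a function $\Delta(\delta)$, tending to $0$ as $\delta\to0$, with the following property. For every algebraic retriever of size $k$, the distributions of its table under any two permutations in the near-tie test differ by at most $\Delta(\delta)$ in total variation.*

The retriever in (b) may be chosen anew for each $\delta$. The theorem and its corollaries are proved in §A.4.

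#### 2.2.1 Recall-at-$\ell$

A first-stage system needs only to include the best document in a shortlist. On near-ties it does no better than random selection.

**Corollary 1.** *Let $\psi$ be analytic and not algebraic, fix $k$ and $n$, and let $\sigma$ be uniform. Any shortlist of $\ell$ candidates computed from the table of a size-$k$ algebraic retriever contains the best candidate with probability at most $\ell/n+\Delta(\delta)$.*

#### 2.2.2 Application to the Poly-encoder

With query vectors $p_1,\dots,p_m$ and $s_j=\langle p_j,d\rangle$, the Poly-encoder score is $\sum_j s_je^{s_j}/\sum_j e^{s_j}$.

**Corollary 2.** *For each $m\ge2$, Theorem 1(b) and Corollary 1 hold for the Poly-encoder in $\mathbb R^3$, and for log-sum-exp pooling $\log\sum_j e^{s_j}$. In particular, no fixed size of algebraic retriever reproduces their rankings on all finite collections.*

#### 2.2.3 Application to sign-rank

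The sign-rank of a sign matrix is the least rank of a real matrix with those signs.

**Corollary 3.** *Let $\psi$ be analytic and not algebraic. For each $k$ and all small $\delta$, the relevance matrix $[S_\psi(q,d)>0]$ on the collection of Definition 2.2 is not an entrywise Boolean function of $k$ matrices of sign-rank at most $k$.*

**On the rate of growth.** On $I_0$, a polynomial of degree $m=O(\log1/\delta)$ approximates $\psi$ within $\delta/10$. The dual encoder with features $(v,1,u,\dots,u^m)$ therefore passes the near-tie test without error. Our proof uses compactness and shows only that the required size tends to infinity. It makes no claim about how often near-ties arise in natural text.

## 3 Encoders along a decision boundary

From here on, $\psi$ is analytic and not algebraic. Write $x(u,y)=(u,t_u(y))$, and let $\mu_y$ be its distribution for uniform $u$. Thus $\mu_y$ lives on the curve of documents with score zero. We call a pair $(u,y)$ a **flag**.

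Given $f:X\to\mathbb R^k$, a vector $\gamma$ **crosses** a set if $\operatorname{sign}\langle\gamma,f(\cdot)\rangle\in\{-,0,+\}$ is not constant on it. For a finite partition $\mathcal P$ of $X$, put

$$\operatorname{cr}_{\mathcal P}(y)=\max_\gamma\ \mu_y(\text{union of the cells crossed by }\gamma).$$

**Theorem 2.** *For all $k$ and $\varepsilon>0$ there is $K$ such that every measurable $f:X\to\mathbb R^k$ with finitely many values admits a measurable partition $\mathcal P$, with at most $K$ cells, satisfying $\mathbb E_y\operatorname{cr}_{\mathcal P}(y)\le\varepsilon$.*

Along most of a typical curve, then, a linear test sees only the cell containing the document. Boundedly many cells cannot distinguish the two sides of a random curve, and Theorem 1(b) follows.

**Analysis.** The first step concerns exact zeros. It says that when an inner product vanishes along a curve, it does not respond to small movements of that curve.

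**Lemma 1.** *Let $f:X\to\mathbb R^k$ and $g:Y\to\mathbb R^k$ be measurable. For almost every flag with $\langle f(x),g(y)\rangle=0$, where $x=x(u,y)$, the set $\{y':\langle f(x),g(y')\rangle=0\}$ has density one at $y$.*

The proof is in §A.2. The lemma does not by itself settle the finite problem. As collections grow, an encoder can move the useful information to ever smaller numerical scales, so that it disappears in the limit. In §A.3 we exclude this by induction on $k$, renormalizing the encoder on each small ball of queries and comparing successive scales.

## 4 Related work

Weller et al. (2025) connect the capacity of dual encoders to sign-rank. Jayaram (2026), Jayaram et al. (2026), and Agarwal et al. (2026) separate multi-vector from single-vector models. Opazo (2026) proves exponential lower bounds for nonnegative kernel attention, and Bun and Juvekar (2026) do so for the sign-rank of intersections of halfspaces. These bounds grow with the size of the target. Our target is fixed, and the lower bound also holds against multi-vector and hybrid models.

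Semialgebraic relations admit partitions that are homogeneous on most pairs (Alon et al., 2005; Fox et al., 2016). So do relations defined with the exponential function (Basu, 2010; Chernikov and Starchenko, 2018). For this reason the VC-dimension, rectangle, and average-margin methods give only constant bounds for the Poly-encoder in fixed dimension (see Hatami et al., 2022). Theorem 2 obtains homogeneity on the decision boundary, a null set that those partitions ignore. The nearest model-theoretic notion is trace definability (Walsberg, 2025), which re-encodes each real coordinate separately. Here a whole document is encoded jointly, only one two-party relation is available, and the conclusion concerns average accuracy.

Several ingredients are classical. Automatic smoothness for measurable solutions of functional equations is developed by Járai (2005), and sums of ridge functions are treated by Kagan et al. (1973). We adapt the iteration of Campanato (1964), the use of approximate Taylor polynomials by Liu and Tai (1994), a tail argument in the style of Hoffmann-Jørgensen (1974), and ultralimits in the style of Elek and Szegedy (2012).

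## 5 Conclusion

Sparse terms, additional vectors, and better encoders all improve a retriever, but no fixed amount of them reproduces even a two-vector softmax at every margin. For the analytic scores studied here, a fixed-size algebraic retriever can be exact when the nonlinearity is algebraic, and is asymptotically at chance on near-ties otherwise. Whether the required size grows like a power of $\log1/\delta$ remains open.

## A Proofs

### A.1 Four auxiliary lemmas

For $u\ne u'$, the functions $t_u$ and $t_{u'}$ are independent linear forms in $(a,b)$, because $\psi$ is strictly monotone on $I_0$. For bounded $\varphi$ on $X$, extended by zero, write $T\varphi(y)=\int\varphi\,d\mu_y$ and $\varphi_s(u,v)=\varphi(u,v+s)$.

**Lemma 2.** *On $\{|\varphi|\le1\}$, the map $T$ is continuous from the weak-star topology to $L^2(Y)$, and $\|T\varphi_s-T\varphi\|_2\to0$ uniformly as $s\to0$.*

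*Proof.* Two independent points on a random curve have a joint density $\kappa\in L^1$, and $\|T\varphi\|_2^2=\iint\varphi(x)\varphi(x')\kappa(x,x')$. For the first claim, approximate $\kappa$ in $L^1$ by finite sums of products. For the second, use continuity of translation in $L^1$. ∎

**Lemma 3.** *Give the unit ball of $\mathbb R^2$ or $\mathbb R^4$ the uniform distribution. Let $t_0,\dots,t_m$, with $m\ge1$, be pairwise linearly independent linear forms, and let $t_j^i\to t_j$ in $C^1$ as $i\to\infty$. Let $\Phi_j^i$ be a measurable function of $t_j^i$, with values in a fixed Euclidean space.*

*(a) If $\Phi_0^i,\Phi_1^i$ are bounded in $L^2$ and $\Phi_0^i\to0$ weakly, then $\mathbb E\langle\Phi_0^i,\Phi_1^i\rangle\to0$.*

*(b) If all $\Phi_j^i$ are bounded in $L^2$ and $\sum_j\Phi_j^i\to0$ in $L^2$, then along a subsequence $\Phi_j^i\to P_j(t_j)$ in $L^2$. Here the $P_j$ are polynomials of degree less than $m$, and $\sum_jP_j(t_j)=0$.*

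*(c) Suppose $t_j^i=t_j$. There is $\eta_0\in(0,0.01]$, depending only on the forms, such that the conclusion of (b) holds with convergence in measure whenever*

$$\Pr(|\Phi_j^i|>1)\le\eta_0\quad\text{and}\quad\frac{|\sum_j\Phi_j^i|}{1+\max_j|\Phi_j^i|}\to0\ \text{ in measure}.$$

*Proof.* (a) Complete $(t_0^i,t_1^i)$ to a coordinate system. Changing variables shows that their joint density $\kappa_i$ converges boundedly almost everywhere, and that the marginal densities $p_i,p_i'$ converge uniformly. Let $K_i=\kappa_i/\sqrt{p_ip_i'}$.

Since the ball is strictly convex, the two forms cannot both be near the ends of their ranges. So where $t_0^i$ is within $\epsilon$ of an end, $p_i'$ is bounded below on the support of $\kappa_i$, and this region contributes at most $C\iint\kappa_i/p_i=O(\epsilon)$ to $\iint K_i^2$. The same holds with the roles reversed. Away from the ends, $K_i$ converges boundedly. Hence $K_i$ converges in $L^2$ to the kernel of a compact operator. The expectation in (a) pairs a weakly null sequence with a bounded sequence through these kernels, so it tends to zero.

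(b) The same change of variables shows that $\mathbb E[\,\cdot\mid t_j^i]$ converges strongly to $\mathbb E[\,\cdot\mid t_j]$. Pass to weak limits $\Phi_j$. They are functions of $t_j$ and sum to zero. The remainders $\Phi_j^i-\mathbb E[\Phi_j\mid t_j^i]$ are weakly null, so by (a) they are asymptotically orthogonal. Their sum tends to zero in norm, so each of them does.

For each $l\ne j$, differentiate $\sum\Phi_l=0$ in a direction that annihilates $t_l$ but not $t_j$. Together these derivatives give $\Phi_j^{(m)}=0$ as a distribution.

(c) Apply (a) to indicators divided by $\sqrt\eta$. It follows that for each $\epsilon>0$ there is $\eta_0$ such that two events depending on different forms, each of probability at most $\eta\le\eta_0$, intersect in probability at most $\epsilon\eta$.

Let $q(M)=\limsup_i\max_j\Pr(|\Phi_j^i|>M)$ for $M\ge1$. Outside a set of vanishing measure, a term exceeding $4mM$ requires another term exceeding $M$. Thus $q(4mM)\le m\epsilon\,q(M)$. Taking $m\epsilon\le(4m)^{-3}$ gives $q(M)=O(M^{-3})$. Replace values exceeding $M_i$ by zero, where $M_i\to\infty$ slowly enough. This changes the functions on sets of vanishing measure, and the new functions satisfy (b). ∎

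**Lemma 4.** *Fix $u_0\in[0,1]$ and a finite-dimensional space $\mathcal V\subset\mathbb R[[s,z]]$. For almost every $(a,\omega,\tau)$, no nonzero element of $\mathcal V$ vanishes under the substitution*

$$z=a\,[\psi(\tau+\omega u_0+\omega s)-\psi(\tau+\omega u_0)].$$

*Proof.* A basis of $\mathcal V$ becomes dependent under the substitution exactly when all maximal minors of its matrix of Taylor coefficients vanish. These minors are polynomial in $a$ and analytic in $(\omega,\tau)$. If they vanish on a set of positive measure, they vanish identically. Suppose they do.

Fix $w_0=\tau+\omega u_0$, let $\omega$ vary in an interval, and put $\Psi_\omega(s)=\psi(w_0+\omega s)-\psi(w_0)$. For each $\omega$, dependence over $\mathbb R(a)$ gives an identity

$$\sum_i a^iF_i(s,a\Psi_\omega(s))=0,\qquad F_i\in\mathcal V,\quad F_0\ne0.$$

Write $F_i=\sum_jF_{ij}(s)z^j$, and let $n$ be least with $F_{0n}\ne0$. Since $\mathcal V$ is finite-dimensional, $n$ is bounded independently of $\omega$. The coefficient of $a^n$ gives the nontrivial equation $\sum_{j\le n}F_{n-j,j}\Psi_\omega^j=0$. Hence all $\Psi_\omega$ are algebraic over one finitely generated extension of $\mathbb R(s)$. Let $m$ be its transcendence degree over $\mathbb R$.

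For all $\omega_1,\dots,\omega_m$ in the interval, the series $s,\Psi_{\omega_1},\dots,\Psi_{\omega_m}$ are then algebraically dependent. The degree of the relation is bounded on a set of positive measure. Their Taylor coefficients are polynomial in the $\omega_j$, so the argument by minors gives a nonzero polynomial $P$ with

$$P\big(\omega_1,\dots,\omega_m,s,\psi(w_0+\omega_1s),\dots,\psi(w_0+\omega_ms)\big)\equiv0.$$

Fix a generic $s\ne0$ and set $z_j=\omega_js$. We obtain a nontrivial polynomial relation among the independent variables $z_j$ and the values $\psi(w_0+z_j)$. But $\psi$ is not algebraic, so the functions $z^i\psi(w_0+z)^l$ are linearly independent, and so are their tensor products. This is a contradiction. ∎

**Lemma 5.** *Fix $r\ge1$, $\beta>0$, and a probability measure $\pi$ on indices $p$, with labels $u_p\in[0,1]$ whose law has no atoms. The following holds for all small $\eta>0$.*

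*Let $D\subset Y$ be a ball of radius at most $\eta$. On a probability space, let $y$ have a law within $\eta^2$ of uniform on $D$ in total variation, and let $O$ be an event of probability at most $r\eta$. Let $R_p$ be random variables bounded by $r+1$, whose restrictions to the complement of $O$ span at most $r$ dimensions. Suppose that, for functions $\varphi_p$ bounded by $r+1$,*

$$\int\mathbb E\big(R_p-\varphi_p(t_{u_p}(y))\big)^2\,d\pi\le\eta^2.$$

*Then the indices with $\operatorname{Var}R_p\ge\eta/200$ and $\Pr(|R_p-R_p'|\le\eta)\ge10^{-6}$ have measure at most $\beta$. Here $R_p'$ is an independent copy of $R_p$.*

*Proof.* Suppose there are counterexamples with $\eta\to0$, and call the indices in the conclusion bad. From sets of indices whose measure is bounded below, we can select any fixed number with labels separated by a positive constant. After rescaling $D$ and passing to a subsequence, their functions $t_u$ satisfy the assumptions of Lemma 3.

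For bad $p$, standardize $R_p$ to $Z_p$, with mean zero and variance one. For all but $o(1)$ of these indices, $Z_p$ is within $o(1)$ in $L^2$ of a function $H_p$ of $t_{u_p}$. Both are bounded by $O(\eta^{-1/2})$. Replacing the law of $y$ by the uniform law changes second moments of the $H_p$ by $O(\eta)$.

We first show that $O$ contributes negligibly to these moments. Let $w$ be the density of $\Pr(O,\ y\in\cdot)$ relative to the uniform law, truncated at one. Truncation loses mass at most $\eta^2$. Put $w_p=\mathbb E[w\mid t_{u_p}]/\sqrt\eta$, computed under the uniform law. These are projections of a vector of squared norm at most $r$, and they tend to zero in $L^1$, hence weakly.

By Lemma 3(a), any fixed number of the $w_p$ with separated labels are asymptotically orthogonal. Their squared norms therefore sum to at most $r+o(1)$. The number is arbitrary, so $\|w_p\|_2\to0$ in $\pi$-measure. For all but $o(1)$ of the bad indices, we conclude that

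$$\mathbb E[1_OH_p^2]\le\sqrt\eta\,\|w_p\|_2\,\|H_p^2\|_2+O(\eta)=o(1).$$

Choose $r+1$ such indices with separated labels. Some combination $\sum\lambda_pZ_p$ with $\max|\lambda_p|=1$ is constant outside $O$. It has mean zero and negligible second moment on $O$, so it tends to zero in $L^2$. By Lemma 3(b), a term with $|\lambda_p|=1$ converges in law to a polynomial of variance one in a uniform point of the ball. That law has no atoms. Since $\eta/\sqrt{\operatorname{Var}R_p}\to0$, this index is eventually not bad, a contradiction. ∎

### A.2 Lemma 1

*Proof.* Suppose the exceptional flags have positive measure.

**Step 1: maximal subspaces.** Choose a set $G$ of exceptional flags of positive measure, and measurable subspaces $U(x)\ni f(x)$ and $W(y)\ni g(y)$ of constant dimensions, such that $U(x)\perp W(y)$ on $G$. Choose them with $\dim U+\dim W$ maximal. Restrict their domains $X',Y'$ to points whose sections of $G$ have positive measure. Then:

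- **(S1)** For almost every $y\in Y'$ and almost every $k$ points $x_j$ incident to it in $G$, we have $\sum_jU(x_j)=W(y)^\perp$.
- **(S2)** For almost every $x\in X'$ and almost every $k$ curves $y_j$ incident to it in $G$, we have $\sum_jW(y_j)=U(x)^\perp$.

Indeed, if (S1) fails, there is $j<k$ such that, with positive probability, the sum of the first $j$ spaces contains the next one and is smaller than $W(y)^\perp$. Fix $u_1,\dots,u_j$ by Fubini's theorem. The orthogonal complement of this sum enlarges $W$ on a subset of $G$ of positive measure, contradicting maximality. The proof of (S2) is the same, with the curves through $x$ parametrized by $(a,\omega,\tau)$.

Let $Q$ and $\Pi$ be the orthogonal projections onto $U$ and $W$. Call a map **piecewise** $C^\alpha$ if, up to a null set, its domain is a countable union of sets on each of which it agrees with a $C^\alpha$ map. Define piecewise constant likewise. It suffices to prove that $\Pi$ is piecewise constant. The conclusion of the lemma then holds at density points of its level sets, contradicting the choice of $G$.

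**Step 2: passing between the two sides.** A **slice** is a plane in $Y$ with $(\omega,\tau)$ fixed. By (S2) and Fubini's theorem, every subset of $X'$ of positive measure has a subset of positive measure on which $Q(u,v)$ is a smooth function of the $k$ values

$$\Pi\big(a_j,\ v-a_j\psi(\tau_j+\omega_ju),\ \omega_j,\ \tau_j\big),$$

with $(a_j,\omega_j,\tau_j)$ fixed. The slices, and then the $a_j$, can be chosen outside any given null sets. So if $\Pi$ is piecewise $C^\alpha$, or piecewise constant, on almost every slice, then $Q$ has the same property on $X'$. Similarly, (S1) expresses $\Pi(y)$ piecewise as a smooth function of values $Q(x(u_j,y))$, and transfers the property to $Y'$.

**Step 3: a local equation.** In almost every slice, almost every $y_0\in Y'$ is a density point of a compact set $E$ with the following properties. There are distinct $u_0,\dots,u_k$ such that, for $y\in E$, all flags $(u_j,y)$ lie in $G$ and any $k$ of the spaces $U(x(u_j,y))$ span $W(y)^\perp$. Write $t_j=t_{u_j}$ and $Q_j(t)=Q(u_j,t)$. By Lusin's theorem we may take $\Pi$ and $Q_j(t_j)$ continuous on $E$. Once they are known to be piecewise $C^\alpha$, we take them to agree with $C^\alpha$ maps on $E$.

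Near $y_0$, write $W(y)$ as the graph of a linear map $c(y):W(y_0)\to W(y_0)^\perp$, with $c(y_0)=0$. Orthogonality says that

$$\varphi_j:=Q_j(t_j)\,c=-Q_j(t_j)|_{W(y_0)}$$

is a function of $t_j$ alone. Let $Q_j^0=Q_j(t_j(y_0))$. The linear map $c\mapsto(Q_j^0c)_j$ remains injective when any one component is deleted. Take the quotient by its image, and let $L_j$ be the restriction of the quotient map to component $j$. Each $L_j$ is injective, and on $E$,

$$\sum_jL_j\varphi_j(t_j)=\sum_jL_j\big(Q_j(t_j)-Q_j^0\big)c.\tag{1}$$

**Step 4: oscillation.** Let $D_\rho$ be the disc of radius $\rho$ about $y_0$ in the slice. Let $\operatorname{osc}(\rho)$ be the least $\lambda$ such that, for some constant $c_\rho$, we have $|c-c_\rho|\le\lambda$ on all but an $\eta_0$ fraction of $D_\rho$. Points outside $E$ count as failures.

Equation (1) also holds with $c-c_\rho$ in place of $c$, and its right side is then $o(|c-c_\rho|)$. Take any sequence $\rho\to0$ and any positive $\lambda\ge\operatorname{osc}(\rho)$. By Lemma 3(c), a subsequence of the rescaled functions $(c-c_\rho)/\lambda$ converges in measure to a polynomial $P$ of degree less than $k$.

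The coefficients of $P$ are uniformly bounded, because $|P|\le1$ on most of the disc. When $\lambda=\operatorname{osc}(\rho)$, minimality also gives $\sup|P-P(0)|\ge1$. These last polynomials form a compact family with no constant member. Hence there are $C,\kappa>0$ such that, for each fixed $\theta\in(0,1)$ and all small $\rho$,

$$\operatorname{osc}(\theta\rho)\le C\theta\operatorname{osc}(\rho),\qquad\operatorname{osc}(\rho/2)\ge\kappa\operatorname{osc}(\rho).\tag{2}$$

The first inequality, with $\theta$ small, gives $\operatorname{osc}(\rho)=O(\rho^{2/3})$.

**Step 5: smoothness.** We use the following criterion for non-integer $\beta>0$. Suppose that at almost every $y_0$ in a slice, for all small $\rho$, the map $c$ is within $O(\rho^\beta)$ of a polynomial $P_\rho$ of bounded degree on 99% of $D_\rho$. Then $\Pi$ is piecewise $C^\beta$ on the slice.

To see this, recall that a polynomial of bounded degree is controlled on a disc by its values on any fixed fraction of the disc. At comparable radii, the degree-$j$ coefficients of $P_\rho$ therefore differ by $O(\rho^{\beta-j})$. Summing geometric series replaces the $P_\rho$ by one polynomial of degree less than $\beta$, which vanishes at $y_0$ by continuity. This gives a similar expansion of $\Pi$. Split the slice into countably many sets on which the constants and the admissible radii are uniform. Comparing expansions at two nearby points on overlapping discs verifies the hypotheses of Whitney's extension theorem (Stein, 1970, Ch. VI, Theorem 4). That theorem extends bounded jets whose $j$th derivatives agree to order $|y-y'|^{\beta-j}$ to a $C^\beta$ map.

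By Steps 2 and 4, both projections are thus piecewise $C^{2/3}$. Suppose they are piecewise $C^\alpha$, with $\alpha\in\frac23+\frac12\mathbb Z_{\ge0}$, and put $\beta=\alpha+\frac12$. Both factors in $(Q_j-Q_j^0)c$ vanish at $y_0$, so on $E$ their product is a polynomial plus $O(|y-y_0|^\beta)$. Every polynomial in two variables is a sum of polynomials in finitely many linear forms. After adding such forms, (1) becomes

$$\sum_{j=0}^m\chi_j(t_j)=O(|y-y_0|^\beta)\quad\text{on }E,\qquad\chi_j=L_j\varphi_j\ \text{ for }j\le k.$$

Consider tuples of polynomials $P_j$ of degree less than $m$ with $\sum_jP_j(t_j)=0$. Let $\operatorname{ex}(\rho)$ be the infimum of those $\lambda$ for which some tuple has $\max_j|\chi_j-P_j|\le\lambda$ outside an $\eta_0$ fraction of $D_\rho$. Here $\eta_0$ is chosen for the enlarged set of forms.

Suppose $\operatorname{ex}(\rho)/\rho^\beta\to\infty$ along a sequence $\rho\to0$. Then Lemma 3(c) applies to nearly optimal residuals divided by $2\operatorname{ex}(\rho)$. Adding the limiting polynomials to the $P_j$ reduces the error below $\operatorname{ex}(\rho)$, which is impossible. So $\operatorname{ex}(\rho)=O(\rho^\beta)$. Since $Q_j^0c=\varphi_j-(Q_j-Q_j^0)c$, the criterion applies to $c$. By induction, $Q$ and $\Pi$ are piecewise $C^\alpha$ for every $\alpha$.

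**Step 6: transcendence.** At almost every $x_0\in X'$, the map $Q$ now has a well-defined formal Taylor series $\widehat Q$. For almost every curve $y$ incident to $x_0$ in $G$, the function $u\mapsto Q(x(u,y))\Pi(y)$ vanishes on a set of density one at $x_0$. So $\widehat Q\,\Pi(y)$ vanishes formally along the curve. Lemma 4, applied to the span of the entries of $\widehat Q$, gives $\widehat Q\,\Pi(y)=0$ for almost every such $y$.

By (S2), $\widehat Q$ annihilates $U(x_0)^\perp$. Thus each first derivative satisfies $(\partial Q)(I-Q)=0$ at $x_0$. For a symmetric projection this implies $\partial Q=0$.

The first derivatives of $Q$ vanish almost everywhere, and hence so do the higher ones. By Step 2, at almost every $y_0$ we have $\operatorname{osc}(\rho)=O(\rho^n)$ for every $n$. The second inequality in (2) then forces $\operatorname{osc}(\rho)=0$ for all small $\rho$. So $y_0$ belongs to a level set of $\Pi$ of positive area in its slice. A slice has only countably many such level sets, and Step 2 shows that $\Pi$ is piecewise constant on $Y'$. ∎

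### A.3 Theorem 2

*Proof.* For $k=1$, partition by the sign of $f$. Assume the theorem in dimension $r\ge1$, and write $f=(h,e)$ with $h:X\to\mathbb R$ and $e:X\to\mathbb R^r$.

**Step 1: reduction to one test per query.** We will prove the following statement.

> **(N)** For each $\varepsilon>0$ there is $K$ with this property. For every such $f$ and every bounded measurable $c:Y\to\mathbb R^r$ with absolutely continuous law, put $F(x,y)=h(x)+\langle c(y),e(x)\rangle$. There is a partition into at most $K$ cells such that, for all but an $\varepsilon$ fraction of flags, $F(\cdot,y)$ has constant sign on the cell of $x(u,y)$.

Statement (N) extends to $\langle g(y),f(x)\rangle$ for any measurable $g$ with finitely many values. Where the first coordinate of $g$ is zero, use the induction hypothesis. Elsewhere divide by that coordinate, and replace $c$ by $c\pm\lambda\xi(y)$, where $\xi$ is a measurable map with uniform law on $[0,1]^r$. For small $\lambda$, the two perturbed signs determine the original sign.

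To handle all tests at once, we use the simplicial partition theorem (Matoušek, 1992). It says that $N$ points in $\mathbb R^m$, $m\ge2$, can be split into classes of size between $s$ and $2s$, for any $2\le s<N$, each class lying in a relatively open simplex, so that every hyperplane meets without containing only $O_m((N/s)^{1-1/m})$ of the simplices.

Round the distribution of $f$ under $\mu_y$ to a finite net of rational distributions, with error $\varepsilon$ in total variation. Represent multiplicities using an extra coordinate, apply the theorem, project the simplices back, and take the cones they generate. For each $y$ we obtain boundedly many cones, each defined by boundedly many linear sign conditions. For every $\gamma$, the cones on which it has constant sign cover mass at least $1-2\varepsilon$. Apply the extended (N) to each defining functional, with a suitably smaller error, and take the common refinement. For all but an $\varepsilon$ fraction of flags, the cell lies inside or outside each cone. Hence $\mathbb E\operatorname{cr}\le3\varepsilon$.

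**Step 2: passing to a limit.** Suppose (N) fails for some $\varepsilon_*>0$. For each $N$ choose a counterexample to the bound $K=N$, and fix a nonprincipal ultrafilter. An *internal* set, point, or function is a sequence of such objects, and a statement about it holds if it holds for ultrafilter-most $N$. We regard $h,e,c,F$ as internal. For an internal measurable set $A$, let $\operatorname{dens}_A$ be the weak-star limit of its indicators.

Let $\mathcal A$ be a countable algebra of internal subsets of $X$, written as an increasing union of finite algebras. For each $x$, split $[0,1]$ successively into intervals of lengths $\operatorname{dens}_A(x)$. This assigns to each $A\in\mathcal A$ a measurable set $\widehat A\subset X\times[0,1]$, and the assignment respects Boolean operations up to null sets. An internal function whose rational sublevel sets lie in $\mathcal A$ gives a measurable function on $X\times[0,1]$, possibly infinite, which we also mark with a hat. We do the same for a countable algebra $\mathcal B$ on $Y$.

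We now list the objects that these algebras must contain. For $A\in\mathcal A$, let $\operatorname{Cross}(A)$ be the set of $y$ for which $F(\cdot,y)$ has nonconstant sign on $A$. Let $\mathcal P_l$ be the internal partition given by the induction hypothesis for $e$ with error $2^{-l}$, refined by $\{e=0\}$ and the sign of $h$.

Next take $B\in\mathcal B$, a rational ball $D\subset Y$ with $\int_D\operatorname{dens}_B>0$, and a rational $\eta\in(0,1/(4r))$. We suppress $B$ and $\eta$ in the notation. Let $y,y'$ be independent and uniform on $B\cap D$. By absolute continuity, the set

$$\{w:\Pr(|\langle c(y)-c(y'),w\rangle|>1)\le\eta\}$$

is a compact neighborhood of zero. Choose in it a basis $w_1,\dots,w_r$ of maximal absolute determinant. Every element of the set has coordinates at most one in absolute value in this basis. By averaging over $y'$, there is a center $c_D$ for which, with

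$$\bar c_D(y)=(\langle c(y)-c_D,w_j\rangle)_j,\qquad O_D=\{\|\bar c_D\|_\infty>1\},$$

the set $O_D$ has probability at most $r\eta$.

Let $\alpha_D(x)$ be the largest absolute coordinate of $e(x)$ in this basis, and let $\bar e_D(x)$ be its coordinate vector divided by $\alpha_D(x)$. With clipping to $[-r-1,r+1]$, put

$$R_D(x,y)=\operatorname{clip}\langle\bar c_D(y),\bar e_D(x)\rangle,\qquad\varphi_D(x)=\operatorname{clip}\frac{-h(x)-\langle c_D,e(x)\rangle}{\alpha_D(x)}.$$

All quotients are set to zero where $e(x)=0$. Whenever $R_D-\varphi_D$ is nonzero, it has the sign of $F$.

If $e(x)\ne0$, the choice of basis gives $\Pr(|\langle\bar c_D(y)-\bar c_D(y'),\bar e_D(x)\rangle|>\frac12)>\eta$. The unclipped variable has a median in $[-r,r]$ and differs from it by more than $\frac14$ with probability above $\eta/2$. Hence

$$\operatorname{Var}_yR_D(x,y)\ge\eta/200.\tag{3}$$

Call $x$ **active for $D$** if

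$$\Pr\big(|\langle\bar c_D(y)-\bar c_D(y'),\bar e_D(x)\rangle|<\eta/2\big)\le10^{-6}.$$

In each nonempty cell $A$ of each $\mathcal P_l$, choose a point $x_{A,D}$, inactive if possible.

By a countable closure, we may assume that $\mathcal A$ and $\mathcal B$ contain all these cells, the sets $\operatorname{Cross}(A)$ and $O_D$, and the active sets. We may also assume that they contain the rational sublevel sets of $\bar c_D$, $\bar e_D$, $\varphi_D$, $\alpha_D/\alpha_{D'}$, $R_D(x_{A,D},\cdot)$, and the oscillation of $R_D(\cdot,y)$ on each cell.

**Step 3: the undecided flags.** A **probe** is a pair $p=(u,\xi)\in[0,1]^2$. Put $z_p(y)=(x(u,y),\xi)$. Let $G$ be the set of triples $(p,y,\zeta)$, with $\zeta\in[0,1]$, such that for every $A\in\mathcal A$,

$$z_p(y)\in\widehat A\quad\Longrightarrow\quad(y,\zeta)\in\widehat{\operatorname{Cross}(A)}.$$

Every finite partition in $\mathcal A$ fails on at least an $\varepsilon_*$ fraction of flags. By Lemma 2 this fraction passes to the limit. The failure sets decrease under refinement, so $G$ has measure at least $\varepsilon_*$.

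The sections $G_{y,\zeta}$ lie in the separable space $L^1([0,1]^2)$. Choose a set $\Omega$ of positive measure in their essential range, and let $\pi$ be uniform on $\Omega$. Choose a rational $\eta\le10^{-5}r^{-2}$ for which Lemma 5 holds with $\beta=1/(16r)$. Then choose a positive rational $\epsilon\le1/(100r)$ with $4\epsilon^2+5\epsilon(2r+2)^2\le\eta^2$.

The pairs $(y,\zeta)$ with $\pi(G_{y,\zeta})\ge1-\epsilon$ have positive measure. Martingale convergence along the finite subalgebras of $\mathcal B$ gives $B\in\mathcal B$ and a set $Y_0$ of positive measure such that, for $y\in Y_0$,

$$\operatorname{dens}_B(y)>0,\qquad\Pr_{p\sim\pi,\ \zeta}\big((p,y,\zeta)\notin G\ \big|\ (y,\zeta)\in\widehat B\big)\le2\epsilon.\tag{4}$$

Fix this $B$ and $\eta$. Let $\nu_D$ be the uniform distribution on $\widehat B\cap(D\times[0,1])$.

**Step 4: most probes are active.** We claim that for almost every $y_0\in Y_0$ and every small enough rational ball $D\ni y_0$,

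$$\pi\{p:z_p(y_0)\text{ is active for }D\}\ge1-\frac1{8r}.\tag{5}$$

Give each cell $A$ of $\mathcal P_l$ the mass $T\operatorname{dens}_A(y_0)$. By Lemma 2 and the induction hypothesis, the largest mass crossed by a linear functional of $e$ has expectation at most $2^{-l}$. It therefore tends to zero for almost every $y_0$.

For any $D$ and $y$, the value $R_D(x,y)$ is determined within $\epsilon$ by the signs of $O_r(1/\epsilon)$ linear functionals of $e(x)$. These identify the largest coordinate and then compare the ratio with a grid. Fix $l$ large, and let $A(p)$ be the cell of $\mathcal P_l$ containing $z_p(y_0)$. For small $D$, under $\pi\times\nu_D$:

- $R_D(\cdot,y)$ oscillates by more than $\epsilon$ on $A(p)$ with probability at most $\epsilon$, by the choice of $l$;
- $z_p(y)$ leaves $\widehat{A(p)}$ with probability at most $\epsilon$, by Lebesgue differentiation;
- the triple lies outside $G$ with probability at most $3\epsilon$, by (4) and Lebesgue differentiation.

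Put $R_p=\widehat R_D(x_{A(p),D},\cdot)$. Outside these three events, $|R_p-\widehat\varphi_D(z_p(y))|\le2\epsilon$. Otherwise, intersecting $A(p)$ with a rational sublevel or superlevel set of $\varphi_D$ would give a set containing $z_p(y)$ on which $F$ has constant sign, contrary to the definition of $G$.

Lemma 5 now applies. The law of $y$ under $\nu_D$ is close to uniform for small $D$, and outside $\widehat O_D$ each $R_p$ is a linear combination of the $r$ limiting coordinates of $\bar c_D$. Cells inside $\{e=0\}$ are never crossed by $F$, so they account for at most $4\epsilon$ of the probes. For the others, (3) holds. Thus $x_{A(p),D}$ is active for all but $1/(16r)+4\epsilon\le1/(8r)$ of the probes. By the choice of that point, its whole cell is active. This proves (5).

**Step 5: a chain of balls.** Choose $Y_1\subset Y_0$ of positive measure and $\rho_0>0$ such that two things hold for every $y_0\in Y_1$ and every rational ball $D\ni y_0$ of radius at most $\rho_0$. First, (5) holds. Second, the average of $\operatorname{dens}_B$ on $D$ is within a factor of two of $\operatorname{dens}_B(y_0)$.

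Take a rational ball $D_0$ of radius at most $\rho_0$ such that $Y_1$ fills at least half of the concentric ball of half the radius. This part of $Y_1$ has measure at least $|D_0|/32$. Write $O=\widehat O_{D_0}$. We apply the Hardy–Littlewood maximal inequality to the density of $\widehat B\cap O$ on $D_0$, at $1/(32r)$ times the average of $\operatorname{dens}_B$. It excludes a set of measure at most $81\cdot32\,r^2\eta|D_0|<|D_0|/32$. So we can choose $y_0$ in this part of $Y_1$, outside any prescribed null set, such that

$$\nu_D(O)\le\frac1{8r}\quad\text{for all rational balls }D\text{ with }y_0\in D\subset D_0.\tag{6}$$

Choose rational balls $D_0\supset D_1\supset\cdots$ containing $y_0$, each with one third of the preceding radius. Then $\nu_{D_j}(D_{j+1})\ge1/324$.

Let $\bar c$ and $\bar e$ be the limits of $\bar c_{D_0}$ and $\bar e_{D_0}$. For each probe put $E_p=\bar e(z_p(y_0))\in\mathbb R^r$, and let $\varrho_j(p)$ be the limit of $\alpha_{D_j}/\alpha_{D_0}$ at $z_p(y_0)$. Call $w\in\mathbb R^r$ **$\lambda$-frozen on $D$** if $\langle\bar c,w\rangle$ is constant on a subset of the complement of $O$ of $\nu_D$-measure at least $\lambda$. Put $\lambda_*=1-1/(2r)$. Any linear combination of $\lambda_*$-frozen vectors is $\frac12$-frozen. We need three facts, the first two for almost every probe.

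*(i) If $\varrho_j(p)=0$, then $E_p$ is $\lambda_*$-frozen on $D_j$.* There are internal points $x$ with $\bar e_{D_0}(x)$ arbitrarily close to $E_p$ and $\alpha_{D_j}(x)/\alpha_{D_0}(x)$ arbitrarily small. For $y,y'\notin O_{D_j}$ we have $|\langle c(y)-c(y'),e(x)\rangle|\le2r\alpha_{D_j}(x)$. Hence $\langle\bar c,E_p\rangle$ is constant outside $O\cup\widehat O_{D_j}$. By (6), this union has measure at most $1/(8r)+r\eta$.

*(ii) If $z_p(y_0)$ is active for $D_j$ and $E_p$ is $\frac12$-frozen on $D_{j+1}$, then $\varrho_j(p)=0$.* Otherwise there are active points $x$ with $\bar e_{D_0}(x)$ arbitrarily close to $E_p$ and $\alpha_{D_j}(x)/\alpha_{D_0}(x)$ bounded below. By activity, two samples from $\nu_{D_j}$ lie outside $O$ and have equal values of $\langle\bar c,E_p\rangle$ with probability at most $10^{-6}$. Freezing on $D_{j+1}$ makes this probability at least $648^{-2}>10^{-6}$.

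*(iii) For large $j$, at least half of the probes have $E_p$ $\lambda_*$-frozen on $D_j$.* On $G$ and outside $O$ we have $\langle\bar c,\bar e\rangle=\widehat\varphi_{D_0}$, since a strict inequality would fix the sign of $F$ on a set in $\mathcal A$. For each fixed $(\xi,\zeta)$, apply Lemma 1 to the maps $(-\widehat\varphi_{D_0},\bar e)$ and $(1,\bar c)$, setting the second to zero on $O$.

We chose $y_0$ outside a null set. So for almost every $(p,\zeta)$ with $(p,y_0,\zeta)\in G$ and $(y_0,\zeta)\in\widehat B\setminus O$, the conditions

$$(y,\zeta)\in\widehat B\setminus O,\qquad\langle\bar c(y,\zeta),E_p\rangle=\widehat\varphi_{D_0}(z_p(y_0))$$

hold on a set of $y$ of density one at $y_0$. The constant on the right does not depend on $\zeta$. By (4), (6), and Markov's inequality, for at least three quarters of the probes these $\zeta$ have conditional probability at least $1-1/(4r)$ given $\widehat B$. Fatou's lemma gives (iii).

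**Step 6: the contradiction.** Fix $j_*\ge1$ as in (iii), and let $L$ be the span of those vectors $E_p$. Choose a subspace $L'\subset L$ of least dimension subject to

$$\pi(E_p\in L')\ge\frac12-\frac{r-\dim L'}{4r}.$$

Its mass is at least $\frac14$, and passing to any proper subspace loses more than $1/(4r)$. By (5), for every $j$, the vectors $E_p\in L'$ of probes active for $D_j$ still span $L'$.

Every vector of $L'$ is $\frac12$-frozen on $D_{j_*}$. Suppose this holds on $D_{j+1}$. By (ii), the probes with $E_p\in L'$ that are active for $D_j$ have $\varrho_j(p)=0$. By (i), their vectors are $\lambda_*$-frozen on $D_j$. They span $L'$, so every vector of $L'$ is $\frac12$-frozen on $D_j$.

Descending to $j=0$, we find a set of active probes of positive measure with $\varrho_0(p)=0$. But active points have $e\ne0$, so $\varrho_0(p)=1$. This contradiction proves (N). ∎

### A.4 Theorem 1 and Corollaries 1–3

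*Proof of Theorem 1.* (a) An analytic algebraic function is semialgebraic on a compact interval. By the Tarski–Seidenberg theorem, the comparison of $S_\psi(q,d)$ with $S_\psi(q,d')$ is decided by the signs of a fixed finite list of polynomials in $(q,d,d')$. See Bochnak et al. (1998) for both facts. Take the identity encoder.

(b) Let $\tilde f(x)$ list the monomials of degree at most $k$ in the encoding of the rounded document $x$. This map has finitely many values, and its dimension depends only on $k$. Apply Theorem 2 to it with error $\varepsilon$.

Fix $y$ and every candidate except the $i$th. The table is a function of the signs of at most $2nk$ linear functionals of $\tilde f(x_i)$. Outside the cells they cross, it depends only on the cell of $x_i$. Changing the offset of this candidate from $s$ to zero therefore changes the law of the table by at most

$$2nk\operatorname{cr}_{\mathcal P}(y)+\sum_{A\in\mathcal P}\big|T(1_A)_s(y)-T1_A(y)\big|.\tag{7}$$

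By Lemma 2, the expectation of (7) is at most $2nk\varepsilon+o(1)$ as $\delta\to0$. This is uniform over retrievers, because the number of cells is bounded.

Set the $n$ offsets to zero one at a time. For every $\sigma$, the law of the table is then within $2n^2k\varepsilon+o(1)$ of a single law that does not depend on $\sigma$. Since $\varepsilon$ is arbitrary, (b) follows. ∎

*Proof of Corollary 1.* A shortlist independent of $\sigma$ contains the best candidate with probability $\ell/n$. By Theorem 1(b), the actual probability differs from this by at most $\Delta(\delta)$. ∎

*Proof of Corollary 2.* Take $p_1=q_1+q_2$ and $p_2=\dots=p_m=q_1$. The two scores become $S_\psi$ with $\psi(w)=we^w/(e^w+m-1)$ and $\psi(w)=\log(e^w+m-1)$, respectively. If the first function, or the derivative of the second, were algebraic, then $e^w$ would be algebraic. So neither function is algebraic. ∎

*Proof of Corollary 3.* Concatenate the document vectors from the $k$ sign-rank representations. Relevance is then a function of the signs of $k$ linear functionals. By the argument for (7), its distributions at offsets $\delta$ and $-\delta$ differ by $o(1)$. But for small $\delta$, the first document is always irrelevant and the second is always relevant. ∎
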